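# On the size of convex hulls at the optimal scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, how large the fat-shattering dimension of the convex hull of a real-valued class can be when the dimension of the class is known at a single scale. If $F$ maps into $[0,1]$ and $\mathrm{fat}_\varepsilon(F)\le d$, then $\mathrm{fat}_{\varepsilon+\tau}(\mathrm{conv}(F))\le Cd\,\tau^{-2d/(d+1)}$, however small $\tau$ is compared with $\varepsilon$. The best earlier estimates give $Cd/\tau^2$. We also bound the entropy of the convex hull at radius $\varepsilon+\tau$, with the same exponent in every $L_r$, $r<\infty$.

**Keywords:** Convex hulls, fat-shattering dimension, covering numbers, partial concept classes

## 1. Introduction

Many learning procedures output averages of functions from a base class $F$, so one would like to control the size of the convex hull by the size of $F$. Mendelson (2001, Theorems 1.5 and 3.13) showed that information at one scale suffices. If $F$ maps into $[0,1]$ and $d=\mathrm{fat}_\varepsilon(F)$, his estimate reads

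$$\mathrm{fat}_{2\varepsilon+\tau}\big(\mathrm{absconv}(F)\big)\le C\frac{d}{\tau^2}\log^2\frac{2d}{\tau^2\varepsilon}.$$

Mendelson and Vershynin (2004) removed the logarithm at the price of a constant factor in the scale, proving that $\mathrm{fat}_\varepsilon(\mathrm{conv}(F))\le C\varepsilon^{-2}\mathrm{fat}_{c\varepsilon}(F)$. More recently, Aiyer et al. (2026) obtained covering estimates with no loss of scale, and Alon et al. (2026) and Zou (2026) developed chaining arguments in this setting. These bound the Rademacher averages of $F$ on $n$ points by $\varepsilon+C\sqrt{d/n}$. Since taking the convex hull does not change Rademacher averages, one obtains

$$\mathrm{fat}_{\varepsilon+\tau}\big(\mathrm{conv}(F)\big)\le Cd/\tau^2. \tag{1.1}$$

We show that the exponent $2$ in (1.1) can be replaced by $2d/(d+1)$, and that the resulting estimate is sharp.

For $\{0,1\}$-valued classes, upper bounds with this exponent are known (Mendelson, 2001, Theorem 1.4; Alon et al., 2023). They rest on the polynomial covering numbers of VC classes, and this tool is not available here. A bound on $\mathrm{fat}_\varepsilon(F)$ only controls a class of *partial* concepts, which are undefined wherever a function is close to a threshold. Approximating a partial class of dimension $d$ with error $\alpha$ may require $(1/\alpha)^{cd\log(1/\alpha)}$ functions (Alon et al., 2026).

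Our main observation is that the concepts which take part in shattering by convex combinations behave much better. Their completions can be almost realized on a random set of coordinates, and this restores Haussler's packing bound, with the exact exponent $d$, down to a certain scale. The packing bound in turn yields a large shattered subset on which the completions are realized more accurately. Three rounds of this argument give the correct exponent.

Section 2 treats partial classes. In Section 3 we pass to entropy estimates and to real-valued classes, and we prove sharpness.

### 1.1 Basic results, definitions and notation

The letters $C,c$ stand for positive absolute constants, not necessarily the same at each occurrence. Logarithms are natural. Throughout, $d\ge1$ is an integer and

$$p=\frac{2d}{d+1}\in[1,2).$$

We write $\mathrm{conv}(F)$ for the set of finite convex combinations of $F$, and $\mathrm{absconv}(F)=\mathrm{conv}(F\cup-F)$. The least number of closed $L_r(\mu)$ balls of radius $t$ which cover $F$ is $N(t,F,L_r(\mu))$. Functions are assumed measurable whenever a measure is present.

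**Definition 1.1** *A finite set $A$ is $\varepsilon$-shattered by $F$ if there is a witness $s\in\mathbb R^A$ such that for each $\sigma\in\{\pm1\}^A$, some $f\in F$ satisfies $\sigma_x(f(x)-s_x)\ge\varepsilon$ for all $x\in A$. The supremum of the sizes of such sets is $\mathrm{fat}_\varepsilon(F)$. For functions whose values are intervals, the inequality is required of every point of the interval $f(x)$.*

*A partial concept is a function $h:X\to\{-1,*,1\}$. A class $H$ of partial concepts shatters $A$ if every $\sigma\in\{\pm1\}^A$ is the restriction of a member of $H$. The supremum of the sizes of such sets is $\mathrm{VC}(H)$.*

We use Sauer's Lemma and the estimate $\sum_{i\le b}\binom ni\le\sum_{i\le b}n^i/i!\le(en/b)^b$, valid for real $0<b\le n$. We also need the following three results.

**Theorem 1.2** (Haussler, 1995) *Let $G\subset\{\pm1\}^n$ have VC dimension at most $d$ and let $0<t\le1$. If distinct members of $G$ differ in at least $tn$ coordinates, then $|G|\le e(d+1)(2e/t)^d$.*

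**Theorem 1.3** (Mendelson and Vershynin, 2003) *If $G$ consists of functions bounded by $1$ and is $t$-separated in $L_2(\mu)$, where $\mu$ is a probability measure and $0<t<1$, then $\log|G|\le C\,\mathrm{fat}_{ct}(G)\log(2/t)$.*

**Lemma 1.4** (Maurey; see Pisier, 1981) *Let $Y$ be a set of at most $M$ vectors in a Hilbert space and let $m\ge1$ be an integer. The mean of any $Y$-valued random vector $v$ is within $(\mathbb E\|v\|^2/m)^{1/2}$ of an average of $m$ elements of $Y$, with repetitions allowed. The number of such averages is at most*

$$\min\big\{M^m,\ (e+eM/m)^m,\ (e+em/M)^M\big\}.$$

### 1.2 The main results

Our main result is the following.

**Theorem 1.5** *There is an absolute constant $C$ for which the following holds. Let $F$ be a class of functions from $\Omega$ into $[0,1]$, let $0<\varepsilon<1/2$, and assume that $\mathrm{fat}_\varepsilon(F)\le d$.*

1. *For every $0<\tau\le1/2-\varepsilon$,*
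$$\mathrm{fat}_{\varepsilon+\tau}\big(\mathrm{conv}(F)\big)\le Cd\Big(\frac{1-2\varepsilon}{\tau}\Big)^{\frac{2d}{d+1}}.$$
2. *For every $0<\tau\le1$,*
$$\mathrm{fat}_{\varepsilon+\tau}\big(\mathrm{absconv}(F)\big)\le Cd\Big(\frac1\tau\Big)^{\frac{2d}{d+1}}.$$

This improves (1.1) by the factor $\tau^{2/(d+1)}$. For example, the bound is $C/\tau$ for $d=1$ and $C/\tau^{4/3}$ for $d=2$. We derive it from an entropy estimate, which extends Theorem 1.4(1) of Mendelson (2001) from VC classes to real-valued classes whose dimension is known at one scale.

**Theorem 1.6** *Let $F,\varepsilon,d$ be as in Theorem 1.5, let $\mu$ be a probability measure on $\Omega$, and let $1\le r<\infty$ and $0<\tau\le1/2-\varepsilon$. There is a set $\Psi$ of functions with*

$$\log|\Psi|\le Cr^2d\Big(\frac{1-2\varepsilon}{\tau}\Big)^{\frac{2d}{d+1}}$$

*such that each $f\in\mathrm{conv}(F)$ satisfies $\big\|(|f-\psi|-\varepsilon)_+\big\|_{L_r(\mu)}\le\tau$ for some $\psi\in\Psi$. In particular, $\log N(\varepsilon+\tau,\mathrm{conv}(F),L_r(\mu))$ obeys the same bound. With $1-2\varepsilon$ replaced by $1$, both assertions hold for $\mathrm{absconv}(F)$ and all $0<\tau\le1$.*

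The first part of Theorem 1.5 cannot be improved for any choice of the parameters.

**Proposition 1.7** *For every $d\ge1$, $0<\varepsilon<1/2$ and $0<\tau\le1/2-\varepsilon$, there is a class $F$ of functions into $[0,1]$ with $\mathrm{fat}_\varepsilon(F)\le d$ and*

$$\mathrm{fat}_{\varepsilon+\tau}\big(\mathrm{conv}(F)\big)\ge cd\Big(\frac{1-2\varepsilon}{\tau}\Big)^{\frac{2d}{d+1}}.$$

Letting $\tau\to0$ shows that the scale is optimal as well: $\mathrm{fat}_\varepsilon(F)$ gives no bound on $\mathrm{fat}_\varepsilon(\mathrm{conv}(F))$.

## 2. Convex hulls of partial classes

To average partial concepts, we read the symbol $*$ as the interval $[-1,1]$. A finitely supported probability measure $\nu$ on $H$ then defines the interval-valued function

$$J_\nu(x)=\big[\,2\nu(h(x)=1)-1,\ \ 1-2\nu(h(x)=-1)\,\big].$$

Let $\mathrm{conv}(H)$ be the class of these functions. The aim of this section is the following estimate.

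**Theorem 2.1** *If $\mathrm{VC}(H)\le d$ and $0<\tau\le1$, then $\mathrm{fat}_\tau(\mathrm{conv}(H))\le Cd\,\tau^{-p}$.*

We write $h_i$ for $h(i)$. A set $A$ is $\tau$-shattered by $\mathrm{conv}(H)$ precisely when there are $s\in\mathbb R^A$ and measures $\nu_\sigma$ such that

$$2\nu_\sigma(h_i=\sigma_i)-1\ge\sigma_is_i+\tau\qquad\text{for all }\sigma\in\{\pm1\}^A,\ i\in A. \tag{2.1}$$

### 2.1 Completing partial concepts

For the uniform measure on a finite set, the next lemma is due to Alon et al. (2026). We need general measures, so we include a proof. Like theirs, it constructs a fractional cover and then rounds it. The first step is a weighted form of the halving argument of Alon et al. (2021).

**Lemma 2.2** *Let $H$ be a partial class on a probability space $(X,\mu)$ with $\mathrm{VC}(H)\le D$, where $D\ge1$, and let $0<\alpha\le1$. There is a set $G$ of $\{\pm1\}$-valued functions with $\log|G|\le CD\log^2(e/\alpha)$, such that each $h\in H$ satisfies $\mu(h=-g)\le\alpha$ for some $g\in G$.*

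**Proof:** It suffices to obtain error $4\alpha$. Put $\mathrm{err}_h(g)=\frac12\int_{\{h\ne*\}}(1-hg)\,d\mu$, which equals $\mu(h=-g)$ when $g$ is $\{\pm1\}$-valued.

Assume first that $H$ is finite. By passing to atoms we may assume that $X$ is finite too. Let $m=6D/\alpha$ and $w(A)=\prod_{x\in A}m\mu(x)$. For $Q\subset H$, let $S(Q)$ be the sum of $w(A)$ over all sets $A$ shattered by $Q$. A nonempty $Q$ shatters the empty set, and so

$$1\le S(Q)\le\sum_{i\le D}m^i/i!\le(6e/\alpha)^D.$$

Write $Q_{x,y}=\{h\in Q:h(x)=y\}$. If both $Q_{x,1}$ and $Q_{x,-1}$ shatter $A$, then $x\notin A$ and $Q$ shatters $A\cup\{x\}$. Hence

$$S(Q_{x,1})+S(Q_{x,-1})\le S(Q)+b(x),$$

where $b(x)$ is the sum of $w(A)$ over the sets $A\not\ni x$ for which $Q$ shatters $A\cup\{x\}$. We have $\int b\,d\mu\le DS(Q)/m=\alpha S(Q)/6$. Thus $b\le S(Q)/3$ outside an exceptional set of measure at most $\alpha/2$. Choose $g:X\to\{\pm1\}$ so that $S(Q_{x,-g(x)})\le\frac23S(Q)$ at each nonexceptional $x$.

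Fix a probability measure $\pi$ on $H$ and start with $Q=H$. If $\mathrm{err}_h(g)\le\alpha$ for at least half of the $\pi$-mass of $Q$, stop. Otherwise, by Fubini's theorem, some nonexceptional $x$ satisfies $\pi(Q_{x,-g(x)})\ge\alpha\pi(Q)/4$. Replace $Q$ by this subclass and repeat. The bounds on $S$ allow at most $CD\log(e/\alpha)$ steps. Therefore some $g$ has error at most $\alpha$ on a set of $\pi$-mass at least $1/M$, where $\log M=CD\log^2(e/\alpha)$. By the minimax theorem, there is a random $g$ such that $\mathbb P(\mathrm{err}_h(g)\le\alpha)\ge1/M$ for every $h$.

Take independent copies $g_1,\dots,g_N$ of $g$ and independent random signs $\xi_i$. Let $\varphi$ equal $1$ on $(-\infty,\alpha]$, vanish on $[2\alpha,\infty)$, and interpolate linearly in between. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_h\Big(\mathbb E\varphi(\mathrm{err}_h(g))-\frac1N\sum_i\varphi(\mathrm{err}_h(g_i))\Big)\le\frac{\mathbb E|\sum_i\xi_i|+\mathbb E\|\sum_i\xi_ig_i\|_{L_2(\mu)}}{\alpha N}\le\frac2{\alpha\sqrt N}.$$

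For $N=\lfloor(2M/\alpha)^2\rfloor+1$ this is less than $1/M$. Hence some realization satisfies $\min_i\mathrm{err}_h(g_i)\le2\alpha$ for all $h$.

For general $H$, the $N$-tuples of $[-1,1]$-valued functions form a weakly compact subset of $L_2(\mu)^N$. Each condition $\min_i\mathrm{err}_h(g_i)\le2\alpha$ is weakly closed, and any finitely many of them can be met. So one tuple meets them all. Replacing each $g_i$ by its sign, with $\mathrm{sign}(0)=1$, at most doubles the errors. ■

A *completion* of $h$ on a set $A$ is a vector $\bar h\in\{\pm1\}^A$ which agrees with $h$ wherever $h\ne*$. Suppose that $|A|=n\ge d\ge\mathrm{VC}(H)$. Apply Lemma 2.2 to the uniform measure on $A$ with $\alpha=d/n$, and correct the at most $d$ wrong coordinates. This gives completions for which

$$\log|\{\bar h:h\in H\}|\le Cd\log^2(en/d). \tag{2.2}$$

### 2.2 Almost realizable vectors

In this subsection $\mathrm{VC}(H)\le d$, $A$ is a set of $n$ points, and $\|\cdot\|$ is the $L_2$ norm for the uniform probability measure on $A$. Put

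$$\eta=d/n,\qquad\Lambda=\log(1/\eta),$$

and assume that $\eta\le\eta_0$, a sufficiently small absolute constant. For $g\in\{\pm1\}^A$ and $T\subset A$, define

$$\Delta_g(T)=\min_{h\in H}|\{i\in T:h_i\ne g_i\}|,\qquad\zeta(g)=\frac1n\mathbb E\Delta_g(W),$$

where $W$ contains each point of $A$ independently with probability $1/4$. The value $*$ counts as a disagreement here.

We first show that vectors with small $\zeta$ obey Haussler's bound.

**Lemma 2.3** *Let $0<t\le1$ and $Q\subset\{\pm1\}^A$. Assume that $\Lambda^3(\zeta(g)+\eta)\le t$ for all $g\in Q$, and that distinct members of $Q$ differ in at least $tn$ coordinates. Then $|Q|\le(1300/t)^d$.*

**Proof:** If not, we may assume that $|Q|=M=\lfloor(1300/t)^d\rfloor+1$. Since $t\ge\Lambda^3\eta$, we have $\log M\le d\Lambda$. Put

$$m=\frac{32\log M}t\le\frac{32n}{\Lambda^2}\le\frac n4,\qquad b=\frac{40mt}{\Lambda^3}\le\frac{1280d}{\Lambda^2},$$

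and let $T$ contain each point independently with probability $m/n$.

By Chernoff's bounds, $\mathbb P(|T|>2m)\le e^{-m/3}$, and a given pair from $Q$ differs at fewer than $tm/2$ points of $T$ with probability at most $e^{-tm/8}=M^{-4}$. One can generate $T$ by retaining each point of $W$ with probability $4m/n$. Using the concept which attains $\Delta_g(W)$, we get $\mathbb E\Delta_g(T)\le4m\zeta(g)\le b/10$. By two applications of Markov's inequality, with probability at least $4/5$, at least half of the members of $Q$ have $\Delta_g(T)\le b$.

Fix $T$ with this last property, with $|T|\le2m$, and on which all pairs differ in at least $tm/2$ points. The number of subsets of $T$ of size at most $b$ is at most

$$(2em/b)^b=\big(e\Lambda^3/(20t)\big)^b\le e^{\Lambda b}\le e^d.$$

Hence there is one set $Z\subset T$ with $|Z|\le b$ such that at least $Me^{-d}/2$ members of $Q$ coincide on $T\setminus Z$ with members of $H$. Their restrictions to $T\setminus Z$ form a $\{\pm1\}$-valued class of VC dimension at most $d$. Any two of them differ in at least $tm/2-b\ge tm/4$ out of at most $2m$ coordinates. By Theorem 1.2,

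$$M\le2e^{d+1}(d+1)(16e/t)^d\le(64e^3/t)^d<(1300/t)^d,$$

a contradiction. ■

The next lemma allows us to bound $\zeta(g)$ by looking at a single random set. Its proof is a one-sided version of the coupling of Marton (1986).

**Lemma 2.4** *If $V$ is a uniformly random subset of $A$, then for every $g\in\{\pm1\}^A$ and $u>0$,*

$$\mathbb P\big(\Delta_g(V)\le n\zeta(g)-u\big)\le e^{-2u}.$$

**Proof:** Suppose that the event has probability $\beta>0$, and let $V'$ have the law of $V$ conditioned on it. Order $A$, and let $q_i$ be the conditional probability that $i\in V'$ given the preceding coordinates. The chain rule for relative entropy and Pinsker's inequality give

$$2\sum_i\mathbb E(q_i-\tfrac12)^2\le\log(1/\beta).$$

Generate $V'$ and $W$ from the same independent uniform variables $U_i\in[0,1]$, putting $i\in V'$ when $U_i<q_i$ and $i\in W$ when $U_i<1/4$. Since $(\frac14-q)_+\le(\frac12-q)^2$, we have $\mathbb E|W\setminus V'|\le\frac12\log(1/\beta)$. Also, $\Delta_g(W)\le\Delta_g(V')+|W\setminus V'|$. Taking expectations gives $n\zeta(g)\le n\zeta(g)-u+\frac12\log(1/\beta)$, as required. ■

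We now combine Lemma 2.3 with the multiscale use of Maurey's lemma, as in van der Vaart and Wellner (1996) and Carl (1997). Here the chain leading to $g$ has to stop at a scale determined by $\zeta(g)$.

**Lemma 2.5** *Let $G\subset\{\pm1\}^A$ satisfy $\log|G|\le d\Lambda^3$, and let $\rho\ge\eta$. Let $\mathcal U$ be the set of means of $G$-valued random vectors $g$ with $\mathbb E\zeta(g)\le2\Lambda^3\rho$. Then $\mathcal U$ can be covered by at most $e^{n/200}$ balls of radius*

$$\delta=C\big(\eta^{1/p}+\Lambda^5\sqrt{\eta\rho}\big).$$

**Proof:** For $j\ge0$ put $G_j=\{g\in G:\Lambda^3(\zeta(g)+\eta)\le2^{-j}\}$. These sets decrease and are eventually empty. Let $Q_j$ be a maximal subset of $G_j$ whose members differ pairwise in at least $2^{-j}n$ coordinates. A nearest point map $P_j:G_j\to Q_j$ satisfies $\|g-P_jg\|^2\le4\cdot2^{-j}$. Define

$$Y_0=Q_0\cup\{0\},\qquad Y_j=\{v-P_{j-1}v:v\in Q_j\}\cup\{0\}\quad(j\ge1).$$

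The vectors in $Y_j$ have norm at most $3\cdot2^{-j/2}$. By Lemma 2.3, $|Y_j|\le M_j:=(2600\cdot2^j)^d$.

Given $g\in G_0$, take the largest $j$ with $g\in G_j$ and apply $P_j,P_{j-1},\dots,P_0$ in turn. This yields

$$g=z(g)+\sum_{j\ge0}v_j(g),\qquad v_j(g)\in Y_j,\qquad\|z(g)\|^2\le8\Lambda^3(\zeta(g)+\eta).$$

For $g\notin G_0$ the same holds with $z(g)=g$. We approximate the mean of each term separately.

Let $k=\kappa n$, where $\kappa$ is a small absolute constant chosen below. We may assume that $\eta_0\le\kappa$, so that $k\ge d$. Define the real number $j_0$ by $(2600\cdot2^{j_0})^d=k$. Writing $x=|j-j_0|$, set

$$m_j=\lceil k4^x\rceil\quad(j\le j_0),\qquad m_j=\lfloor(k/d)2^{-x/2}\rfloor\quad(j>j_0).$$

By Lemma 1.4, approximate $\mathbb Ev_j(g)$ by an average of $m_j$ members of $Y_j$, or by $0$ if $m_j=0$. In every case the error is at most $5\sqrt{d/k}\;2^{-j_0/2}\,2^{-x/4}$. The errors therefore sum to at most

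$$C\sqrt{d/k}\;k^{-1/(2d)}\le C(d/k)^{1/p}.$$

For $j\le j_0$ we have $M_j=k2^{-dx}$, and the logarithm of the number of averages is at most

$$M_j\log(e+em_j/M_j)\le Ck2^{-dx}(1+dx)\le Ck2^{-x/2}.$$

For $j>j_0$ we have $M_j=k2^{dx}$. Since $m\log(e+eM_j/m)$ increases with $m$, the logarithm is at most

$$(k/d)2^{-x/2}\log\big(e+ed\,2^{(d+1/2)x}\big)\le Ck(1+x)2^{-x/2}.$$

The sum over $j$ is at most $Ck$. Choose $\kappa$ so that this is at most $n/400$.

Finally, $z(g)$ takes at most $e^{d\Lambda^3}$ values and $\mathbb E\|z(g)\|^2\le24\Lambda^6\rho$. Lemma 1.4 with $m=\lfloor1/(400\eta\Lambda^3)\rfloor$ provides at most $e^{n/400}$ averages, one of which is within $C\Lambda^{9/2}\sqrt{\eta\rho}$ of $\mathbb Ez(g)$. Adding the approximations completes the proof. ■

### 2.3 Improving a shattered set

Fix completions $\bar h$ on $A$. The *defects* of a family $(\nu_\sigma)$ satisfying (2.1) are the numbers

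$$\gamma_\sigma(i)=\nu_\sigma(h_i=*,\ \bar h_i=\sigma_i).$$

If $u_\sigma$ is the mean of $\bar h$ under $\nu_\sigma$, then $\sigma_iu_\sigma(i)=2\nu_\sigma(h_i=\sigma_i)-1+2\gamma_\sigma(i)$. Thus (2.1) becomes

$$\sigma_i\big(u_\sigma(i)-s_i\big)\ge\tau+2\gamma_\sigma(i). \tag{2.3}$$

Small defects give a good cover of most of the vectors $u_\sigma$. Through (2.3), a good cover forces most of the defects to be smaller still. The next lemma makes this precise.

**Lemma 2.6** *In the setting of Section 2.2, assume that there are at most $e^{d\Lambda^3}$ distinct completions. Suppose that (2.1) holds on $A$ with all defects at most $\rho$, where $\rho\ge\eta$. Then there are a set $A'\subset A$ with $|A'|\ge n/10$ and a family satisfying (2.1) on $A'$, all of whose defects obey*

$$\tau+2\gamma_\sigma(i)\le C\big(\eta^{1/p}+\Lambda^5\sqrt{\eta\rho}\big).$$

**Proof:** Let $G$ be the set of completions and let $\sigma$ be uniformly distributed. For each $g$, the set $V_g=\{i:g_i=\sigma_i\}$ is uniformly distributed. By Lemma 2.4, with probability at least $1-e^{-d\Lambda^3}\ge3/4$,

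$$n\zeta(g)\le\Delta_g(V_g)+d\Lambda^3\qquad\text{for all }g\in G.$$

Call such a $\sigma$ typical. Using $h$ itself in the definition of $\Delta_{\bar h}$ gives

$$\Delta_{\bar h}(V_{\bar h})\le|\{i:h_i=*,\ \bar h_i=\sigma_i\}|.$$

Hence, for typical $\sigma$, we have $\mathbb E_{\nu_\sigma}\zeta(\bar h)\le\rho+\eta\Lambda^3\le2\Lambda^3\rho$. That is, $u_\sigma\in\mathcal U$.

Assign to each typical $\sigma$ a center $y$ of the cover in Lemma 2.5 with $\|u_\sigma-y\|\le\delta$, and put

$$E_\sigma=\{i:|u_\sigma(i)-y_i|>20\delta\},\qquad B_y=\{i:|y_i-s_i|>20\delta\}.$$

Then $|E_\sigma|\le n/400$. By (2.3), $\sigma_i=\mathrm{sign}(y_i-s_i)$ on $B_y\setminus E_\sigma$. If $|B_y|\ge n/20$, every $\sigma$ assigned to $y$ therefore agrees with a fixed sign vector on at least three quarters of $B_y$. By Hoeffding's inequality this has probability at most $e^{-n/160}$. The union over all such centers has probability at most $e^{-n/800}\le1/4$.

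Consequently, for at least $2^{n-1}$ vectors $\sigma$, the set $Z_\sigma=E_\sigma\cup B_y$ has size at most $n/16$, and

$$\tau+2\gamma_\sigma(i)\le|u_\sigma(i)-s_i|\le40\delta\qquad\text{for all }i\notin Z_\sigma.$$

There are at most $(16e)^{n/16}$ possible sets $Z_\sigma$. Let $Z$ be the most frequent one. The vectors with $Z_\sigma=Z$ have at least

$$2^{n-1}(16e)^{-n/16}\,2^{-n/16}\ge\tfrac12e^{0.41n}>(10e)^{n/10}$$

distinct restrictions to $A\setminus Z$. By Sauer's Lemma they shatter a set $A'\subset A\setminus Z$ of size at least $n/10$. For each sign pattern on $A'$, keep one measure $\nu_\sigma$ such that $\sigma$ extends the pattern and $Z_\sigma=Z$. ■

**Proof of Theorem 2.1:** Let (2.1) hold on a set $A$ of size $n$.

*The case $d\ge2$.* Put $\eta=d/n$ and $\Lambda=\log(1/\eta)$. We may assume that $\eta$ is below a small absolute constant, since otherwise $n\le Cd$. Fix completions satisfying (2.2). Any subset of $A$ of size at least $n/100$ has parameters $\eta'\in[\eta,100\eta]$ and $\Lambda'\in[\Lambda/2,\Lambda]$. The restricted completions therefore satisfy the hypothesis of Lemma 2.6 on every such subset.

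Apply the lemma three times, noting that $1/2\le1/p\le3/4$. Starting from $\rho=1$, the first application gives defects at most $C\Lambda^5\eta^{1/2}$. The second gives defects at most

$$C\big(\eta^{1/p}+\Lambda^{15/2}\eta^{3/4}\big)\le C\Lambda^8\eta^{1/p}.$$

Both of these bounds exceed $100\eta$, so they are admissible values of $\rho$. The third application gives

$$\tau\le C\big(\eta^{1/p}+\Lambda^9\eta^{1/2+1/(2p)}\big)\le C\eta^{1/p}\big(1+\Lambda^9\eta^{1/8}\big)\le C\eta^{1/p}.$$

Hence $n\le Cd\tau^{-p}$.

*The case $d=1$.* Put $a_i=(1+s_i)/2$. Changing signs at some points, we may assume that $a_i\le1/2$ for all $i$. Condition (2.1) says that

$$\nu_\sigma(h_i=1)\ge a_i+\tau/2\ \text{ if }\sigma_i=1,\qquad\nu_\sigma(h_i\ne-1)\le a_i-\tau/2\ \text{ if }\sigma_i=-1.$$

If $i\ne j$ and $a_i\le a_j$, then each of the patterns $(h_i,h_j)=(-1,-1)$ and $(-1,1)$ has probability at least $\tau$ under a corresponding $\nu_\sigma$. Since $\{i,j\}$ is not shattered by $H$, one of the patterns $(1,1)$ and $(1,-1)$ does not occur in $H$.

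For $B\subset A$, let $w(B)$ be the infimum of $\nu(h_i=1\text{ for some }i\in B)$ over all $\nu$ satisfying $\nu(h_i=1)\ge a_i+\tau/2$ for every $i\in B$. Such measures exist, so $w(B)\le1$. We show by induction that $w(B)\ge\tau|B|$, which is trivial for $B=\emptyset$.

Choose $j\in B$ with $a_j$ maximal. Let $B_1$ consist of those $i\in B\setminus\{j\}$ for which $(h_i,h_j)=(1,1)$ does not occur, and let $B_2$ be the rest of $B\setminus\{j\}$. The event $h_j=1$ excludes $h_i=1$ for every $i\in B_1$. Thus

$$w(B)\ge w(B_1)+a_j+\tau/2.$$

If $h_i=1$ for some $i\in B_2$, then $h_j\ne-1$. Taking $\nu_\sigma$ with $\sigma=1$ on $B_2$ and $\sigma_j=-1$ shows that $w(B_2)\le a_j-\tau/2$. Therefore

$$w(B)\ge w(B_1)+w(B_2)+\tau\ge\tau|B|.$$

In particular, $n\le1/\tau$. ■

## 3. Entropy and the fat-shattering dimension

Up to an error $\varepsilon$, a real-valued function is an integral of partial concepts over the possible thresholds. Covers are easily transferred through this integral, so we first convert Theorem 2.1 into an entropy estimate.

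### 3.1 Entropy of convex hulls

Locating a function by successive threshold questions is an idea used by Aiyer et al. (2026). We allow a small error at each step, chosen so that both the errors and the entropies are summable.

**Lemma 3.1** *Let $H$ be a partial class on a probability space $(X,\mu)$ with $\mathrm{VC}(H)\le d$. For $1\le r<\infty$ and $0<\theta\le1$, there is a set $\Psi$ of bounded functions with $\log|\Psi|\le Cr^2d\theta^{-p}$, such that each $J\in\mathrm{conv}(H)$ satisfies $\|\mathrm{dist}(\psi,J)\|_{L_r(\mu)}\le\theta$ for some $\psi\in\Psi$. The distance is taken pointwise.*

**Proof:** Let $a_j=(2/3)^j$, let $\ell$ be the least integer with $3a_\ell\le\theta$, and put $\alpha_j=3^{-r(\ell-j)}$. Start with $\Psi_0=\{0\}$.

Given $j<\ell$ and $\psi\in\Psi_j$, associate with each $J$ a partial concept $h_{J,\psi}$. It equals $1$ where $\min J\ge\psi+a_j/3$, equals $-1$ where $\max J\le\psi-a_j/3$, and equals $*$ elsewhere. By Theorem 2.1, these concepts form a class of VC dimension at most $Cda_j^{-p}$. Let $G_\psi$ be the set given by Lemma 2.2 for this class with error $\alpha_j$, and put

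$$\Psi_{j+1}=\{\psi+a_jg/3:\ \psi\in\Psi_j,\ g\in G_\psi\}.$$

Since $p\ge1$,

$$\log|\Psi_\ell|\le Cr^2d\,a_\ell^{-p}\sum_{i\ge1}i^2(2/3)^{pi}\le Cr^2d\theta^{-p}.$$

Fix $J$. Starting from $\psi_0=0$, choose $g_j\in G_{\psi_j}$ so that the error set $E_j=\{h_{J,\psi_j}=-g_j\}$ has measure at most $\alpha_j$, and let $\psi_{j+1}=\psi_j+a_jg_j/3$.

Initially $\mathrm{dist}(\psi_0,J)\le a_0$ everywhere. If $\mathrm{dist}(\psi_j,J)\le a_j$ at a point outside $E_j$, then $\mathrm{dist}(\psi_{j+1},J)\le a_{j+1}$ at that point. Indeed, when $g_j=1$,

$$\max J>\psi_j-a_j/3=\psi_{j+1}-a_{j+1},\qquad\min J\le\psi_j+a_j=\psi_{j+1}+a_{j+1},$$

and the case $g_j=-1$ is symmetric. At a point whose first error occurs at step $j$, we have $\mathrm{dist}(\psi_\ell,J)\le a_j+\sum_{i\ge j}a_i/3=2a_j$. Hence

$$\|\mathrm{dist}(\psi_\ell,J)\|_{L_r(\mu)}\le a_\ell+\sum_{j<\ell}2a_j\alpha_j^{1/r}\le3a_\ell\le\theta.$$

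Thus $\Psi=\Psi_\ell$ has the required properties. ■

The passage from real functions to partial concepts in the next proof goes back to Bartlett and Long (1998) and Long (2001).

**Proof of Theorem 1.6:** Let $I=[\varepsilon,1-\varepsilon]$. Equip $X=\Omega\times I$ with the product of $\mu$ and the uniform probability measure on $I$. For $f\in F$, define

$$h_f(\omega,u)=\begin{cases}1&\text{if }f(\omega)\ge u+\varepsilon,\\-1&\text{if }f(\omega)\le u-\varepsilon,\\ *&\text{otherwise.}\end{cases}$$

Let $H=\{h_f:f\in F\}$. A set shattered by $H$ cannot contain both $(\omega,u)$ and $(\omega,u')$ with $u<u'$, because the pattern $(-1,1)$ is impossible there. Its first coordinates are therefore distinct, and they are $\varepsilon$-shattered by $F$. Thus $\mathrm{VC}(H)\le d$.

For fixed $\omega$, the set of $u\in I$ with $h_f=1$ has length $(f(\omega)-2\varepsilon)_+$. The set with $h_f=-1$ has length $(1-2\varepsilon-f(\omega))_+$. Now let $f\in\mathrm{conv}(F)$, and let $J\in\mathrm{conv}(H)$ be formed with the same weights. Averaging these lengths gives

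$$f(\omega)-\varepsilon\le\frac12+\frac12\int_I\min J(\omega,u)\,du,\qquad f(\omega)+\varepsilon\ge\frac12+\frac12\int_I\max J(\omega,u)\,du.$$

Apply Lemma 3.1 with $\theta=\tau/(1/2-\varepsilon)$. For each center $\psi$, put $\tilde\psi(\omega)=\frac12+\frac12\int_I\psi(\omega,u)\,du$. Then

$$\big(|f(\omega)-\tilde\psi(\omega)|-\varepsilon\big)_+\le\frac12\int_I\mathrm{dist}\big(\psi(\omega,u),J(\omega,u)\big)\,du.$$

For the center assigned to $J$, Jensen's inequality bounds the $L_r(\mu)$ norm of the right-hand side by $(1/2-\varepsilon)\theta=\tau$. This proves the assertion for $\mathrm{conv}(F)$. For tolerances larger than $1/2-\varepsilon$, the single center $1/2$ suffices.

Every member of $\mathrm{absconv}(F)$ has the form $\lambda f_1-(1-\lambda)f_2$ with $f_1,f_2\in\mathrm{conv}(F)$ and $0\le\lambda\le1$. Choose centers $\psi_1,\psi_2$ for $f_1,f_2$ with tolerance $\tau/2$. Choose $\lambda_0$ within $\tau/4$ of $\lambda$ from a fixed grid in $[0,1]$ of size at most $C/\tau$. Then $\lambda_0\psi_1-(1-\lambda_0)\psi_2$ is a center with tolerance $\tau$. The logarithm of the number of these centers is at most $Cr^2d\tau^{-p}$. ■

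### 3.2 The fat-shattering dimension of convex hulls

**Proof of Theorem 1.5:** Suppose that a set of $n$ points is $(\varepsilon+\tau)$-shattered by functions $f_\sigma$ from the hull in question. Apply Theorem 1.6 to the uniform measure on this set, with $r=1$ and tolerance $\tau/4$. For any function $\psi$, at each point where $\sigma$ and $\sigma'$ differ,

$$(|f_\sigma-\psi|-\varepsilon)_++(|f_{\sigma'}-\psi|-\varepsilon)_+\ge2\tau.$$

So two sign vectors which are assigned the same center differ in at most $n/4$ coordinates. By Hoeffding's inequality, each center serves at most $2^ne^{-n/8}$ sign vectors. Hence $n\le8\log|\Psi|$, which gives both assertions. ■

### 3.3 Sharpness

Lower bounds in which the dimension grows as the scale decreases appear in Mendelson and Vershynin (2004), Alon et al. (2023) and da Cunha et al. (2026). To treat all parameters at once we use hyperplanes over a finite field. The near orthogonality of such incidence vectors is a familiar tool in discrepancy theory (see Matoušek, 1999).

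**Lemma 3.2** *For $d\ge1$ and $0<\theta\le1/2$, there is a $\{0,1\}$-valued class $G$ on a finite set with $\mathrm{VC}(G)\le d$ and $\mathrm{fat}_\theta(\mathrm{conv}(G))\ge cd\theta^{-p}$.*

**Proof:** Fix an integer $k\ge1$ and a power of two $q$ with $256k^{1/d}\le q<512k^{1/d}$. Give $\Omega=\mathbb F_q^{d-1}\times\mathbb F_q$ the uniform measure, and fix $B\subset\mathbb F_q$ of size $q/2$. Let $G$ consist of the indicators $g_{a,b}$ of the sets

$$\{(y,z):z=\langle a,y\rangle+b\},\qquad a\in\mathbb F_q^{d-1},\ b\in B.$$

If $d+1$ points lie in one of these sets, they impose a consistent system of $d+1$ linear equations on the $d$ unknowns $(a,b)$. One of the equations follows from the others, so the points are not shattered. Hence $\mathrm{VC}(G)\le d$.

The functions $g_{a,b}-1/q$ with different values of $a$ are orthogonal. Therefore, for real coefficients with $\sum\lambda_{a,b}=0$,

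$$\Big\|\sum\lambda_{a,b}g_{a,b}\Big\|_2^2=\frac1q\sum\lambda_{a,b}^2-\frac1{q^2}\sum_a\Big(\sum_b\lambda_{a,b}\Big)^2\ge\frac1{2q}\sum\lambda_{a,b}^2. \tag{3.1}$$

Take $k$ disjoint subsets of $G$, each of size $m=\lfloor q^d/(2k)\rfloor\ge q^d/(4k)\ge256^d/4$. A *word* $w$ selects one function from each subset. Let $f_w$ be the average of the selected functions, let $f_0$ be the mean of $f_w$ over all words, and put $\delta=(kq)^{-1/2}$.

At each point $\omega$, at most $q^{d-1}$ members of $G$ equal $1$. So for a uniformly random word, $kf_w(\omega)$ is a sum of independent Bernoulli variables with total mean $v\le4k/q$. Since $q\le512k$,

$$\mathbb E\big(f_w(\omega)-f_0(\omega)\big)^4\le(3v^2+v)/k^4\le C\delta^4.$$

Thus at least half of the words satisfy $\|f_w-f_0\|_4\le C_1\delta$, for an absolute constant $C_1\ge1$.

At most $2^km^{k/2}$ words differ from a given word in fewer than $k/2$ places. From the half just described we may therefore select greedily at least $(m/16)^{k/2}\ge2^{dk}$ words which differ pairwise in at least $k/2$ places. By (3.1), the corresponding functions are at $L_2$ distance at least $\delta/\sqrt2$ from one another.

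Truncate each selected $f_w-f_0$ to $[-K\delta,K\delta]$, where $K=10C_1^2$. This changes it in $L_2$ by at most $\|f_w-f_0\|_4^2/(K\delta)\le\delta/10$, so the truncated functions are $\delta/2$-separated. Apply Theorem 1.3 after dividing them by $K\delta$. It shows that the truncated functions $c\delta$-shatter a set of at least $cdk$ points. Undoing the truncation and adding $f_0$ preserve shattering. Since $\delta\ge ck^{-1/p}$, there is an absolute constant $c_1>0$ for which

$$\mathrm{fat}_{c_1k^{-1/p}}\big(\mathrm{conv}(G)\big)\ge cdk.$$

If $\theta\le c_1$, choose $k=\lfloor(c_1/\theta)^p\rfloor$. If $\theta>c_1$, the class of all $\{0,1\}$-valued functions on $d$ points suffices. ■

**Proof of Proposition 1.7:** Let $\theta=\min\{2\tau/(1-2\varepsilon),\,1/2\}$ and take $G$ from Lemma 3.2. For $0<\varepsilon'<\varepsilon$, define

$$F=\big\{\varepsilon'+(1-2\varepsilon')g+\varepsilon'\xi:\ g\in G,\ \xi\in\{\pm1\}^\Omega\big\}.$$

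Its members take values in $\{0,2\varepsilon'\}$ where $g=0$, and in $\{1-2\varepsilon',1\}$ where $g=1$. Any witness $s$ to $\varepsilon$-shattering takes values in $[\varepsilon,1-\varepsilon]$. Hence $f\ge s+\varepsilon$ forces $g=1$, and $f\le s-\varepsilon$ forces $g=0$. It follows that $\mathrm{fat}_\varepsilon(F)\le d$.

Take a set which is $\theta$-shattered by $\mathrm{conv}(G)$. Choosing $\xi$ to match the desired signs, we see that $\mathrm{conv}(F)$ shatters it at scale $\varepsilon'+(1-2\varepsilon')\theta$. If $\theta=1/2$, this scale equals $1/2\ge\varepsilon+\tau$. Otherwise it tends to $\varepsilon+2\tau$ as $\varepsilon'\to\varepsilon$. In both cases, a suitable $\varepsilon'$ gives

$$\mathrm{fat}_{\varepsilon+\tau}\big(\mathrm{conv}(F)\big)\ge cd\theta^{-p}\ge cd\Big(\frac{1-2\varepsilon}{\tau}\Big)^p.$$

■
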